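# Protocol Coding with Few Multisymbols: The Optimal Order of Growth for Two Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** In protocol coding, a base station conveys additional information through the order of the $F$ packets in a frame, whose addresses are dictated by a legacy system. For two addresses, Popovski and Utkovski achieve the capacity with $e^{F+o(F)}$ equiprobable Shannon strategies, called multisymbols. The smallest number needed when the probabilities may differ was left open, and the standard cardinality argument gives only $2^F-F$. We prove that this number is $\Theta(2^F/\sqrt F)$, provided that both addresses have positive probability and induce different output distributions on the memoryless packet channel. Under these conditions, every distribution that attains the capacity exactly uses at least $(2-o(1))\binom{F}{\lfloor F/2\rfloor}$ multisymbols. Conversely, one distribution on $O\big(\binom{F}{\lfloor F/2\rfloor}\big)$ minimal multisymbols attains it for all address probabilities and all memoryless error models at once. The constant in the upper bound is absolute but very large.

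## I. Introduction

### A. Motivation and Initial Observations

Suppose that a base station must send $F$ packets, of which $s$ are addressed to user 1 and the rest to user 0. It has no control over $s$, but it may choose the order of the packets, and a secondary device that reads the addresses can extract information from this order. An input letter of the resulting channel prescribes one order for each value of $s$. Such a letter is called a *multisymbol* [1]. A code designer works with an alphabet of multisymbols, so it is natural to ask how small that alphabet can be without any loss of capacity.

Achieving the capacity requires that, for every $s$, all $\binom Fs$ orders be equally likely. If the multisymbols are equiprobable, their number must therefore be a multiple of

$$L=\operatorname{lcm}\left(\binom F0,\binom F1,\dots,\binom FF\right),$$

and [1] shows that $L$ are enough. Unequal probabilities can do better. For $F=4$ we have $L=12$, while the following example from [2] uses eight multisymbols. Take the four cyclic shifts of

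$$(0000,\,0001,\,0011,\,0111,\,1111)$$

with probability $1/6$ each, and the four cyclic shifts of

$$(0000,\,0001,\,0101,\,0111,\,1111)$$

with probability $1/12$ each.

For general $F$, one needs at least

$$W=\binom{F}{\lfloor F/2\rfloor}=\Theta(2^F/\sqrt F)$$

multisymbols just to produce all the orders with $s=\lfloor F/2\rfloor$. Their probabilities, however, have to satisfy about $2^F$ linear equations. With $O(W)$ multisymbols, the equations outnumber the unknowns by a factor of order $\sqrt F$. We show that the multisymbols can nevertheless be chosen so that an exact nonnegative solution exists.

### B. Related Work and Contributions

The model is that of Popovski and Utkovski [1]; see also the journal version [3]. It is an instance of Shannon's channel with causal state information [4]. The companion paper [2, Sec. III] gives the example above and leaves open the minimal alphabet size for general $F$.

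By Farhi's identity [5], $L=\operatorname{lcm}(1,\dots,F+1)/(F+1)=e^{F+o(F)}$. The usual cardinality bound for Shannon strategies [6] counts independent linear constraints. Here it gives

$$1+\sum_{s=0}^F\left(\binom Fs-1\right)=2^F-F .$$

We know of no published upper bound of smaller order.

In combinatorial terms, we seek a regular covering of the Boolean lattice by maximal chains [7] that uses few distinct chains. Chain partitions and chain covers [8], [9] do not impose the regularity. Min-wise independent families of permutations do give regular coverings, but they have $\Omega(\sqrt F\,2^F)$ members even when the probabilities may differ [10].

Let $N$ be the smallest number of multisymbols in a capacity-achieving distribution. If $F\ge2$, both addresses have positive probability, and their output distributions differ, then Theorems 1 and 2 give

$$2\,\frac{F-1}{F+3}\,W\;\le\;N\;\le\;c\,W \tag{1}$$

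with an absolute constant $c$. Thus the alphabet of [1] can be reduced by a factor $(e/2)^{F+o(F)}$, and the cardinality bound by a factor of order $\sqrt F$. Only a constant factor remains to be gained.

The upper bound is the main contribution. We first satisfy the equations modulo an integer, and then complete the solution with a network flow. Several ingredients have earlier sources. Removing residues before decomposing a flow is used, modulo 2, in [11]. Our cyclic intervals are those of Katona's circle method [12]. The way in which one set of weights serves many levels is modelled on local decoding of the Hadamard code [13]. We also use a rounding theorem of Lau, Naor, Salavatipour and Singh [14].

## II. System Model

### A. Communication Scenario

The input in one frame is a vector $\mathbf x\in\{0,1\}^F$. We write $|\mathbf x|$ for its Hamming weight and call $\mathcal X_s=\{\mathbf x:|\mathbf x|=s\}$ *level* $s$. The states of the frames are independent, with

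$$P_S(s)=\binom Fs a^s(1-a)^{F-s}.$$

The transmitter learns the state causally, and in state $s$ it must send an element of $\mathcal X_s$. Each address passes independently through a channel with a finite output alphabet. The output distribution is $\mathbf q_0$ for address 0 and $\mathbf q_1$ for address 1. The received frame is $\mathbf Y$.

We call the model *nondegenerate* if $0<a<1$ and $\mathbf q_0\ne\mathbf q_1$. In all other cases the capacity is zero.

### B. Capacity-Achieving Distributions

A multisymbol $t$ consists of one *representative* $\mathbf x_s(t)\in\mathcal X_s$ for each $s$. The capacity is

$$C=\max_{P_T}I(T;\mathbf Y),$$

where $T$ is independent of $S$ and the input is $\mathbf X=\mathbf x_S(T)$ [1], [4].

A multisymbol is *minimal* if consecutive representatives differ in one position. We call $P_T$ *balanced* if $\mathbf x_s(T)$ is uniform on $\mathcal X_s$ for every $s$.

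**Lemma 1.** *(i) Every balanced distribution on minimal multisymbols achieves the capacity. (ii) In a nondegenerate model, every capacity-achieving distribution is balanced.*

Part (i) is stated in [1]. The argument there equates $H(\mathbf Y|T=t)$ with the sum of the marginal entropies, which fails in general because the outputs are dependent through $S$. Appendix A therefore proves both parts.

## III. Lower Bound on the Number of Multisymbols

For $F=4$, the probability must be divided into six equal parts in state 2 and into four equal parts in state 3. A mismatch of this kind nearly doubles the trivial lower bound.

**Theorem 1.** *In a nondegenerate model with $F\ge2$, every capacity-achieving distribution uses at least*

$$2\binom{F}{\lceil F/2\rceil+1}\;\ge\;2\,\frac{F-1}{F+3}\,W$$

*multisymbols, whether or not they are minimal.*

*Proof.* Let $s=\lceil F/2\rceil$. Form a bipartite multigraph on $\mathcal X_s\cup\mathcal X_{s+1}$, with one edge joining $\mathbf x_s(t)$ and $\mathbf x_{s+1}(t)$ for every $t$ of positive probability. Consider a component with $\alpha$ vertices in $\mathcal X_s$ and $\beta$ in $\mathcal X_{s+1}$. By Lemma 1(ii), its edges have total probability

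$$\alpha\Big/\binom Fs=\beta\Big/\binom F{s+1}.$$

Since $\binom Fs>\binom F{s+1}$, we get $\alpha\ge\beta+1$. The component therefore has at least $\alpha+\beta-1\ge2\beta$ edges. Summing over the components gives $2\binom F{s+1}$. Finally, $\binom F{s+1}=W\frac{F-s}{s+1}$ and $s\le(F+1)/2$. ∎

## IV. Framework for Constructing the Multisymbols

As in [1], we regard $\{0,1\}^F$ as a directed graph in which an edge changes one 0 into a 1. Minimal multisymbols are the paths from $00\cdots0$ to $11\cdots1$. A *segment* is any directed path, possibly a single vertex, and $\mathbf 1_P$ is the indicator of the edges of a segment $P$. All constants implied by $O(\cdot)$ are absolute.

Let $\mathcal G_s$ be the bipartite graph between levels $s$ and $s+1$, and put

$$m_s=L\Big/\binom Fs,\qquad m=\min_s m_s=L/W.$$

A *balanced flow* is a nonnegative function on the edges such that, in every $\mathcal G_s$, the values at each vertex $\mathbf x$ sum to $m_{|\mathbf x|}$. An example is the *uniform flow*, which equals $m_s/(F-s)=m_{s+1}/(s+1)$ on $\mathcal G_s$.

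We use two standard facts.

* **Integrality.** Suppose a function on the edges of a bipartite graph has integer vertex sums and respects given integer lower bounds. Then some integer function has the same sums and respects the same bounds.
* **Tree completion.** In a connected graph, edge values in $\mathbb Z_Q$ can be chosen to give prescribed sums at all vertices but one, by removing the leaves of a spanning tree in turn. If the graph is bipartite and the prescribed sums have equal totals on its two sides, the last vertex is correct as well.

The next lemma shows that a flow needs a short description only modulo $Q$.

**Lemma 2.** *Let $Q$ be a positive integer, and suppose a balanced flow has the form*

$$f=\sum_{i=1}^K w_i\mathbf 1_{P_i}+Qf',$$

*where the $P_i$ are segments, $w_i\in\{0,\dots,Q-1\}$, and $f'$ is a nonnegative integer function. Then there is a balanced distribution on at most $2K+L/Q$ minimal multisymbols, with probabilities that are multiples of $1/L$.*

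*Proof.* Let $\operatorname{div}$ denote outflow minus inflow. Then $\operatorname{div}f$ is $L$ at $00\cdots0$, is $-L$ at $11\cdots1$, and vanishes elsewhere. Hence

$$Q\sum_{\mathbf x}\big(\operatorname{div}f'(\mathbf x)\big)^+\le L+\sum_iw_i\le L+KQ.$$

At each vertex, pair as many incoming and outgoing units of $f'$ as possible. This writes $f'$ as a sum of at most $L/Q+K$ segments. So $f$ is a sum of at most $2K+L/Q$ segments with positive integer weights.

Replace each segment that has an edge by one arc between its endpoints. The weights form a flow of value $L$ in an acyclic multigraph. Repeatedly subtract a source-to-sink path with the largest weight that it can carry. Each subtraction removes an arc, so at most $2K+L/Q$ paths result. Expanded into segments, these paths are minimal multisymbols, and their total weight at each $\mathbf x$ is $m_{|\mathbf x|}$. Divide the weights by $L$. ∎

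We will take $Q$ to be a small constant fraction of $m$, so that $L/Q=O(W)$. It remains to obtain $K=O(W)$.

## V. Satisfying the Level Constraints Modulo $Q$

In this section we construct few weighted segments whose total weight at each vertex is a prescribed residue, depending only on the level. Flow conservation is postponed to Section VI.

### A. Definition and Construction of Tubes

Along a single segment the weight cannot change from one level to the next. A change becomes possible when segments cross between two levels along the edges of a large connected graph.

A *$D$-tube of width $M$* is a sequence of $M$-element sets, called *layers*, on consecutive levels of a cube. Between any two consecutive layers it has $D$ bijections along edges of the cube, and their union is required to be a connected bipartite graph. A segment is a 1-tube of width 1.

We always use the first bijections to identify all layers with a set of *labels* $\{1,\dots,M\}$. The first bijection then preserves the label.

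A product of $k$ tubes, on disjoint sets of coordinates, projects onto a $k$-dimensional grid that records the layer in each factor. The *fibre* over a grid point is the product of the corresponding layers. All fibres have the same size, and each lies in one level of the cube.

**Lemma 3.** *Let $\ell\ge1$. The product of three $D$-tubes with $4\ell+1$ layers and widths at least $M$ contains disjoint $2D$-tubes with $2\ell+1$ layers and widths at least $\ell M^3$. These cover at least $1/7$ of the product.*

*Proof.* Index the grid by $\{-2\ell,\dots,2\ell\}^3$. Fix an integer $\rho$ with $\ell<\rho\le2\ell$, and divide a circle of $6\rho$ positions into three arcs of $2\rho$ positions. For a cyclic interval $I$ of $3\rho+i$ positions, where $|i|\le\ell$, define a grid point by

$$z_j(I)=|I\cap\text{arc }j|-\rho,\qquad j=1,2,3.$$

Its coordinates sum to $i$.

Since $2\rho<|I|<4\rho$, the interval either meets exactly two arcs, or meets all three and contains exactly one. In either case $\mathbf z(I)$ determines $I$, and $\max_j|z_j(I)|=\rho$. We thus obtain $2\ell+1$ layers of $6\rho$ grid points, and different values of $\rho$ give disjoint sets.

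Extending an interval clockwise or counterclockwise gives two bijections between consecutive layers. Each extension increases one coordinate of $\mathbf z$ by one. The union of the two bijections is a single cycle, and all three directions occur in it.

Now replace each grid point by its fibre. Lift each of the two bijections in $D$ ways: in the $d$-th lift, a step in direction $j$ applies the $d$-th bijection of factor $j$. The lifts with $d=1$ connect all vertices with the same triple of labels, because the cycle is connected. The lifts over a step in direction $j$ connect triples that differ only in entry $j$. As every direction occurs, the union of the $2D$ lifts is connected.

The resulting tube has width at least $6\rho M^3$. The number of grid points used is

$$(2\ell+1)\sum_{\rho=\ell+1}^{2\ell}6\rho\ge18\ell^3,$$

out of at most $125\ell^3$. ∎

We also need the symmetric chain theorem [8]. It implies that a grid can be partitioned into as many increasing unit-step paths as there are points in its largest level.

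**Corollary 1.** *Let $b=2304\ell^2$ and $\theta=1/(7\cdot56^3)$. At least a fraction $\theta$ of $\{0,1\}^b$ can be covered by disjoint 4-tubes with $2\ell+1$ layers and widths at least $\ell^4$.*

*Proof.* Let $b_0=256\ell^2$. Partition $\{0,1\}^{b_0}$ into $\binom{b_0}{b_0/2}\le2^{b_0}/(16\ell)$ segments. Cut these into pieces of $8\ell+1$ vertices, discarding at most $8\ell$ vertices from each. At least half of the cube remains.

Apply Lemma 3, with $2\ell$ in place of $\ell$, to all products of three pieces. This covers at least $1/56$ of $\{0,1\}^{3b_0}$ by 2-tubes with $4\ell+1$ layers and widths at least $\ell$. Apply Lemma 3 again to all products of three such tubes. ∎

### B. Assignment of Weights in a Product of Tubes

Consider a product of tubes from Corollary 1. Call an increasing path in its grid *admissible* if it makes at most four steps in any one direction. Over such a path, changes of weight at different steps can be stored in different label coordinates, where they do not interfere.

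**Lemma 4.** *Let $U_0,\dots,U_\tau$ be the fibres over an admissible path, each of size $M$, and let $g_0,\dots,g_\tau\in\mathbb Z_Q$. There is a list of at most $(17+\tau/\ell^4)M$ segments in $\bigcup_iU_i$, with weights in $\mathbb Z_Q$, such that every vertex of $U_i$ lies on 17 of them and their weights sum to $g_i$.*

*Proof.* Write the vertices of $U_i$ as $(i,\lambda)$, where $\lambda$ is the vector of labels. Step $i$ leads from $U_{i-1}$ to $U_i$ in some direction $j(i)$. At this step, the four bijections of tube $j(i)$ act on its labels as permutations $\pi_{i,1},\dots,\pi_{i,4}$.

By tree completion, we can give the edges $v\to\pi_{i,d}(v)$ values $\phi_{i,d}(v)\in\mathbb Z_Q$ such that

$$\sum_{d=1}^4\phi_{i,d}(v)=0\quad\text{for all }v, \tag{2}$$

$$\psi_i(v):=\sum_{d=1}^4\phi_{i,d}\big(\pi_{i,d}^{-1}(v)\big)=g_i-g_{i-1}\quad\text{for all }v\ne1. \tag{3}$$

Partition the steps into four classes, so that the directions within each class are distinct. For each class $I$, each $d\in\{1,2,3,4\}$ and each starting vertex $(0,\lambda)$, form a segment as follows. At a step $i\in I$ it applies $\pi_{i,d}$ to label $j(i)$, and at all other steps it preserves the labels. Give it the weight

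$$\sum_{i\in I}\phi_{i,d}(\lambda_{j(i)}).$$

There are $16M$ such segments, and each vertex lies on exactly one for each pair $(I,d)$.

Consider the $(I,d)$-segment through a vertex $(p,\lambda)$, and let $i\in I$. Its label $j(i)$ can change only at step $i$. The initial value of that label was therefore $\lambda_{j(i)}$ if $i>p$, and $\pi_{i,d}^{-1}(\lambda_{j(i)})$ if $i\le p$. Summing over $d$ and $I$ and using (2), we find that the total weight at $(p,\lambda)$ is

$$\Phi(p,\lambda)=\sum_{i\le p}\psi_i(\lambda_{j(i)}).$$

For fixed $\lambda$, equation (3) shows that the error $g_p-\Phi(p,\lambda)$ can change at step $p$ only if $\lambda_{j(p)}=1$. Cut the segment $(0,\lambda),\dots,(\tau,\lambda)$ at these steps, and give each piece the constant value of the error on it. At any step, at most $M/\ell^4$ of these $M$ segments are cut. We thus add at most $M+\tau M/\ell^4$ pieces, which cover every vertex once and cancel the error. ∎

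### C. Extension to the Whole Cube

For a cube of dimension $n$, set

$$\ell=\lceil n^{1/8}\rceil,\qquad h=2\ell+1,\qquad b=2304\ell^2,\qquad r=\lfloor n/b\rfloor.$$

The following lemma, proved in Appendix B, shows that admissible paths can be long on average.

**Lemma 5.** *For all large $n$ and $\theta r/2\le k\le r$, the grid $\{1,\dots,h\}^k$ can be partitioned into $O(h^k/\sqrt n)$ admissible paths.*

**Proposition 1.** *For all large $n$, every positive integer $Q$ and all integers $g_0,\dots,g_n$, there is a list of $O(2^n/\sqrt n)$ segments in $\{0,1\}^n$, with weights in $\{0,\dots,Q-1\}$, that has the following property. Every vertex $\mathbf u$ lies on at most 17 of them, and their weights sum to $g_{|\mathbf u|}$ modulo $Q$.*

*Proof.* Form $r$ blocks of $b$ coordinates, and apply Corollary 1 to each. A *box* is obtained by choosing, in each block, either one tube or one uncovered vertex, and fixing the leftover coordinates. The boxes partition the cube.

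By the Chernoff bound, boxes with fewer than $\theta r/2$ tubes contain at most $2^ne^{-\theta r/8}$ vertices. Make each of these vertices a segment with the required weight.

In every other box $B$, partition the grid by Lemma 5. Apply Lemma 4 over each path, with the residues prescribed for the levels that the path visits. The number of segments in $B$ is at most

$$O(|B|/\sqrt n)+|B|/\ell^4=O(|B|/\sqrt n).$$

Summing over the boxes completes the proof. ∎

## VI. Achieving the Capacity with $O(W)$ Multisymbols

Two obstacles separate Proposition 1 from the hypothesis of Lemma 2. First, flow conservation fails modulo $Q$ at the ends of the segments. We repair it by tree completion on small connected subgraphs, which are supplied by the next lemma (proof in Appendix C).

**Lemma 6.** *Let $n$ be large and $n/3\le k\le2n/3$. Let $R$ be the graph between levels $k$ and $k+1$ of $\{0,1\}^n$, with vertex set $V$. Every set $Z\subseteq V$ lies in a connected subgraph of $R$ with maximum degree at most 15 and at most $12|Z|+36|V|/n$ edges.*

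Second, some balanced flow must be large enough on the chosen edges to contain their weights. The uniform flow is too small by a factor of order $F$, so we redirect flow around hexagons. Divide the coordinates into two halves, of sizes $\lfloor F/2\rfloor$ and $\lceil F/2\rceil$. Call two edges *opposite* if they change the same coordinate $i$, and their lower ends differ by exchanging a 0 and a 1 in the half that does not contain $i$.

**Lemma 7.** *Let $A=18\cdot23000$, and let $Q\le m/A$ be a positive integer. Suppose a set $E$ of edges satisfies the following conditions.*

1. *The lower end of each edge of $E$ has at least $F/7$ zeros and $F/7$ ones in the half that the edge does not change.*
2. *In each $\mathcal G_s$, every vertex meets at most 39 edges of $E$.*
3. *Every edge of the cube is opposite to at most $448F$ edges of $E$.*

*Then some integer balanced flow is at least $18Q$ on every edge of $E$.*

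*Proof.* Identify vectors with sets. For $e=(x,x+i)\in E$, choose $j\notin x$ and $l\in x$ independently and uniformly in the half not containing $i$. Consider the hexagon

$$x,\quad x+i,\quad x+i-l,\quad x+i+j-l,\quad x+j-l,\quad x+j.$$

Give its edges the values $+1$ and $-1$ alternately, with $+1$ on $e$. Let $\chi_e$ be the expectation of this edge function, and put $\chi=\sum_{e\in E}\chi_e$. All vertex sums of $\chi$ vanish in every $\mathcal G_s$.

The function $\chi_e$ is negative only on edges that share an end with $e$ or are opposite to it. By condition 1, its magnitude on these is at most $7/F$ and $49/F^2$, respectively. Conditions 2 and 3 then give

$$\chi\ge\mathbf 1_E-2\cdot39\cdot\frac7F-448F\cdot\frac{49}{F^2}\ge\mathbf 1_E-\frac{23000}F.$$

The uniform flow is at least $m/F$ everywhere. Adding $18Q\chi$ to it gives a balanced flow that is at least $18Q\,\mathbf 1_E$. Apply integrality in each $\mathcal G_s$. ∎

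To meet condition 3, we use Proposition 1 separately for each value of the second half of the coordinates, and permute the first half independently each time. This yields the main theorem, proved in Appendix D.

**Theorem 2.** *There is an absolute constant $c$ such that, for every $F$, some balanced distribution is supported on at most $cW$ minimal multisymbols. Its probabilities are multiples of $1/L$. It achieves the capacity for all $a$, $\mathbf q_0$ and $\mathbf q_1$.*

## VII. Further Considerations and Numerical Illustrations

The table compares the explicit bounds. Its first row shows that the eight-multisymbol example of [2] is optimal in every nondegenerate model.

| $F$ | $W$ | Lower bound of Theorem 1 | $2^F-F$ | $L$ |
|---|---|---|---|---|
| 4 | 6 | 8 | 12 | 12 |
| 6 | 20 | 30 | 58 | 60 |
| 8 | 70 | 112 | 248 | 280 |
| 12 | 924 | 1584 | 4084 | 27720 |
| 16 | 12870 | 22880 | 65520 | 720720 |

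The constant in Theorem 2 is far too large to improve on $2^F-F$ at such frame lengths. The theorem determines the order of growth. Note also that Theorem 1 concerns attaining the capacity exactly, and makes no claim about rates below it.

The example for $F=4$ uses only two different probabilities. This feature cannot persist in balanced distributions of optimal order. Suppose one has $N'$ multisymbols and $\nu$ different probabilities. For large $F$ and $F/2\le s\le F/2+\sqrt F$, we have $\binom Fs\ge W/8$. Each such level therefore has a vertex on at most $8N'/W$ multisymbols. The distinct numbers $1/\binom Fs$ are then sums of at most $8N'/W$ probabilities, so

$$(\nu+1)^{8N'/W}\ge\lfloor\sqrt F\rfloor.$$

If $N'=O(W)$, then $\nu$ grows at least as a positive power of $F$.

## VIII. Conclusion

In every nondegenerate two-user model, the smallest capacity-achieving alphabet has $\Theta(2^F/\sqrt F)$ multisymbols. An index into it takes $F-\frac12\log_2F+O(1)$ bits, compared with about $1.44F$ bits for an equiprobable alphabet. A single alphabet of minimal multisymbols attains this order for all error models. We have not determined the leading constant, and in particular we do not know whether $N/W$ tends to 2.

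## Appendix

### A. Proof of Lemma 1

We first show, by the classical shifting argument, that minimal multisymbols minimize $H(\mathbf Y|T=t)$. Fix positions $i<j$, and swap them in every representative with $(x_i,x_j)=(1,0)$. Let $P$ and $P'$ be the output distributions before and after this operation. Let $\bar{\mathbf y}$ be $\mathbf y$ with entries $i$ and $j$ exchanged. Then

$$P(\mathbf y)+P(\bar{\mathbf y})=P'(\mathbf y)+P'(\bar{\mathbf y}),$$

$$P(\mathbf y)-P(\bar{\mathbf y})=\kappa(\alpha-\beta),\qquad P'(\mathbf y)-P'(\bar{\mathbf y})=\kappa(\alpha+\beta).$$

Here $\kappa=q_{0y_i}q_{1y_j}-q_{1y_i}q_{0y_j}$. The numbers $\alpha,\beta\ge0$ are the sums of $P_S(s)\prod_{p\ne i,j}q_{x_{s,p}y_p}$ over the original representatives with $(x_i,x_j)=(0,1)$ and $(1,0)$, respectively.

Each pair of outputs thus keeps its total probability, and the difference within the pair does not decrease in magnitude. By concavity, $H(P')\le H(P)$. Repeating the operation moves all ones to the right and ends in a minimal multisymbol. All minimal multisymbols are coordinate permutations of this one, so they all attain the smallest output entropy $H_{\min}$.

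Put $\bar{\mathbf q}=(1-a)\mathbf q_0+a\mathbf q_1$. For any $P_T$, the marginal distributions of the $F$ outputs average to $\bar{\mathbf q}$. Hence $H(\mathbf Y)\le FH(\bar{\mathbf q})$, with equality exactly when the outputs are independent with distribution $\bar{\mathbf q}$. It follows that

$$I(T;\mathbf Y)\le FH(\bar{\mathbf q})-H_{\min}. \tag{4}$$

A balanced distribution makes the inputs independent Bernoulli($a$) variables. If it is supported on minimal multisymbols, it attains (4), which proves (i). Such a distribution exists, for example the uniform one on all $F!$ minimal multisymbols.

Consequently, every capacity-achieving distribution has output distribution $\bar{\mathbf q}^{\otimes F}$. Distinct probability vectors $\mathbf q_0,\mathbf q_1$ are linearly independent, so the map from $P_{\mathbf X}$ to $P_{\mathbf Y}$ is injective. Thus, for $\mathbf x\in\mathcal X_s$,

$$P_S(s)\Pr[\mathbf x_s(T)=\mathbf x]=a^s(1-a)^{F-s}.$$

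For $0<a<1$ this gives (ii). ∎

### B. Proof of Lemma 5

For $h\ge2$, the largest level of $\{1,\dots,h\}^k$ has $O(h^{k-1}/\sqrt k)$ points, uniformly in $h$ and $k$ [15]. Here $h=\Theta(n^{1/8})$ and $k=\Theta(n^{3/4})$. The symmetric chain theorem therefore gives a partition into $O(h^k/\sqrt n)$ paths.

The edges of this partition between two consecutive levels form a matching. Apply an independent uniformly random permutation of the $k$ coordinates to each matching. The result is again a partition into increasing paths. Their number is unchanged, since the number of edges is unchanged. We now delete three sets of edges, and each deleted edge adds one path.

First, call a point *typical* if each of the $h$ values occurs in at least $k/(2h)$ of its coordinates. By the Chernoff bound, all but a fraction $he^{-k/(8h)}$ of the points are typical. Delete the edges leaving the other points.

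Second, let $\tau=\lceil\sqrt n\rceil$. Some residue class of levels modulo $\tau$ contains at most $h^k/\tau$ points. Delete the edges leaving these points. Every path now has fewer than $\tau$ steps.

Third, call a point *bad* if the path from it takes a step and then takes four more steps in the same direction, not necessarily consecutively. At a fixed point, directions in which its coordinates are equal are equally likely, by symmetry. At a typical point, each direction therefore has probability at most $2h/k$. Exposing the independent matchings level by level shows that a given point is bad with probability at most

$$\tau^4(2h/k)^4=O(n^2\cdot n^{-5/2})=O(n^{-1/2}).$$

Fix an outcome with $O(h^k/\sqrt n)$ bad points, and delete the edges leaving them.

No remaining path has five steps in one direction, since the first of them would have been deleted. In total we deleted $O(h^k/\sqrt n)$ edges. ∎

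### C. Proof of Lemma 6

We use the following case of the rounding theorem of [14].

> Let $Z$ be a set of vertices of a graph, and let $B$ be a positive integer. Suppose edge weights $\omega_e\in[0,1]$ total at least 1 on every cut that separates two vertices of $Z$, and at most $B$ at every vertex. Then some subgraph connects $Z$, has at most $2\sum_e\omega_e$ edges, and has maximum degree at most $2B+3$.

All degrees in $R$ lie between $n/3$ and $n$. Put $\omega_e=6/n$ if $e$ meets $Z$, and $\omega_e=36/n^2$ otherwise. The weight at each vertex is at most 6, and

$$\sum_e\omega_e\le6|Z|+18|V|/n.$$

It remains to check the cuts.

Let $X$ be the smaller side of a cut separating $Z$, and take $v\in X\cap Z$. If $v$ has at least $n/6$ neighbours outside $X$, the cut has weight at least 1. Otherwise $|X|\ge n/6$. In that case we show that the cut has at least $n^2/36$ edges, which suffices.

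A set $X$ in a cube spans at most $\frac12|X|\log_2|X|$ edges [16]. If $|X|\le2^{n/6}$, the cut therefore has at least $|X|(n/3-n/6)\ge n^2/36$ edges.

If $|X|>2^{n/6}$, send one unit between every ordered pair of vertices of $R$, divided equally among the shortest paths. The graph is edge-transitive, has diameter at most $n$, and has at least $n|V|/6$ edges. Each edge thus carries at most $6|V|$ units. At least $2|X|(|V|-|X|)\ge|X||V|$ units cross the cut. So the cut has at least $|X|/6$ edges, which exceeds $n^2/36$ for large $n$. ∎

### D. Proof of Theorem 2

An integer balanced flow exists by integrality. Lemma 2 with $Q=1$ and $K=0$ then gives at most $L=mW$ multisymbols. This settles the cases in which $F$ is bounded or $m<A$. Assume from now on that $F$ is large and $m\ge A$. Put $Q=\lfloor m/A\rfloor$, so that $L/Q\le2AW$.

*1) Rows and cells.* Let $n=\lfloor F/2\rfloor$ and $n'=F-n$. Write vertices as $(\mathbf u,\mathbf v)\in\{0,1\}^n\times\{0,1\}^{n'}$. The vertices with a given $\mathbf v$ form a *row*.

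For $-1\le k\le n$, the *cell* $R(\mathbf v,k)$ is the subgraph of row $\mathbf v$ induced by $|\mathbf u|\in\{k,k+1\}$. The cells with $|\mathbf v|+k=s$ partition the vertices of $\mathcal G_s$. A cell is *central* if

$$n/3\le k\le2n/3\qquad\text{and}\qquad n'/3\le|\mathbf v|\le2n'/3.$$

An edge of $\mathcal G_s$ is *free* if both ends lie in central cells of $\mathcal G_s$, and *frozen* otherwise. By the Chernoff bound, there are at most $F2^Fe^{-\Omega(F)}=O(W)$ frozen edges.

Two cells of $\mathcal G_s$ can be adjacent only if they have the form $R(\mathbf v,k)$ and $R(\mathbf v',k-1)$, where $\mathbf v\to\mathbf v'$ is an edge. They are then joined by the $\binom nk$ edges $(\mathbf u,\mathbf v)\to(\mathbf u,\mathbf v')$ with $|\mathbf u|=k$.

*2) Choice of edges.* We make three choices, using independent randomness for each row, pair of cells and cell.

* **Segments.** In each row with $n'/3\le|\mathbf v|\le2n'/3$, apply Proposition 1 with $g_k=m_{k+|\mathbf v|}$. Truncate the segments to $\lceil n/3\rceil\le|\mathbf u|\le\lfloor2n/3\rfloor+1$. Then apply a uniformly random permutation of the $n$ coordinates of $\mathbf u$.
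* **Links.** For each pair of adjacent central cells of each $\mathcal G_s$, choose one of the edges joining them uniformly at random, and call it a *link*.
* **Connectors.** Call a vertex in a central cell of $\mathcal G_s$ a *terminal* if it is an endpoint of a segment, or an end of a link or frozen edge of $\mathcal G_s$. In each central cell, choose a *connector* uniformly among the subgraphs that satisfy Lemma 6 for its terminals.

Let $E_1$ consist of the links and the connector edges. Let $E$ consist of $E_1$ and the edges of the segments. All edges of $E$ are free.

There are $2^{n'}\cdot O(2^n/\sqrt n)=O(W)$ segments and at most $F^22^{n'}=O(W)$ links. Each vertex belongs to two cells, so the cells have $O(W)$ terminals in total. Lemma 6 gives

$$|E_1|=O(W+2^F/n)=O(W).$$

*3) Verification of Lemma 7.* Condition 1 holds for all free edges, since $n/3\ge F/7$.

For condition 2, a vertex of $\mathcal G_s$ meets at most $17+15=32$ segment and connector edges. It also meets at most $F$ edges leading to other rows. These are links independently, each with probability at most $2^{-n/3}\le2^{-F/7}$. The probability that some vertex meets eight links in some $\mathcal G_s$ is therefore at most

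$$2^{F+1}F^82^{-8F/7}=o(1).$$

For condition 3, first take an edge between two rows. All edges opposite to it join the same pair of cells, so at most one belongs to $E$.

Now take an edge within a row. Its opposite edges lie in at most $F^2$ distinct rows, all with the same $|\mathbf v|$. The part of $E$ inside a row depends only on the permutation of that row, the links meeting it, and its connector choices. Rows of equal weight share none of these, so their parts of $E$ are independent.

The distribution of each such part is invariant under permutations of the coordinates of $\mathbf u$. Hence an edge in a central cell $R(\mathbf v,k)$ belongs to $E$ with probability at most $32/(n-k)\le224/F$. Edges in other cells never do. The number of opposite edges in $E$ is thus a sum of independent indicators with mean at most $224F$. By the Chernoff bound, it exceeds $448F$ with probability at most $e^{-224F/3}$.

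There are fewer than $F2^F$ edges, so all three conditions hold with probability $1-o(1)$. Fix such an outcome, and let $f^*$ be the integer balanced flow given by Lemma 7.

*4) Correction modulo $Q$.* Let $f_0$ be the weighted sum of the edge indicators of the segments. It is supported on $E$ and is at most $17Q$.

Fix $s$ and a component $\Gamma$ of the subgraph of $\mathcal G_s$ induced by its central cells. For a vertex $\mathbf x$ of $\Gamma$, put

$$\delta(\mathbf x)=\sum_{e\in\Gamma,\;e\ni\mathbf x}\big(f^*(e)-f_0(e)\big).$$

The totals of $\delta$ on the two sides of $\Gamma$ are equal.

Suppose $\mathbf x$ is not a terminal. Then it meets no frozen edge of $\mathcal G_s$, so the values of $f^*$ in this sum total $m_{|\mathbf x|}$. Every segment through $\mathbf x$ contributes exactly one edge to the sum, and the segment weights total $m_{|\mathbf x|}$ modulo $Q$. Hence $\delta(\mathbf x)\equiv0\pmod Q$.

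The connectors and links in $\Gamma$ form a connected graph containing all its terminals. By tree completion, there is a function $f_1$, supported on these edges and with values in $\{0,\dots,Q-1\}$, whose vertex sums are congruent to $\delta$ throughout $\Gamma$.

Since $f^*\ge18Q$ on $E$, the function

$$(f^*-f_0-f_1)/Q$$

is nonnegative on $\Gamma$, and its vertex sums are integers. By integrality, there is a nonnegative integer function $f'$ on $\Gamma$ with the same vertex sums.

*5) Assembly.* Carry out step 4 for every $s$ and every $\Gamma$. Define $f=f_0+f_1+Qf'$ on the free edges, and $f=f^*$ on the frozen edges. Then $f$ has the same vertex sums as $f^*$ in every $\mathcal G_s$, so it is a balanced flow.

On each frozen edge, divide $f^*$ by $Q$, and let $f'$ be the quotient and $f_1$ the remainder. Regard each frozen edge and each edge of $E_1$ as a one-edge segment with weight $f_1$. Now $f$ has the form required by Lemma 2, with $K=O(W)$. That lemma gives a balanced distribution on at most

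$$2K+L/Q=O(W)$$

minimal multisymbols, with probabilities that are multiples of $1/L$. By Lemma 1(i), it achieves the capacity. ∎
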